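# Self-enforcing cooperation in price-based aggregative optimization: stable side payments and minimal subsidies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed aggregative optimization steers price-anticipating energy resources to the dispatch that minimizes their total cost. This paper asks whether the proceeds can be divided so that no group of resources prefers to leave and, if not, how large a subsidy is needed. For generators in a single period, a stable division is shown to exist for all convex costs and every differentiable price with negative slope. For an affine price, it is given explicitly and is computed by an event-triggered proportional-integral estimator whose integral states determine the side payments. Loads can double the required budget, and the factor 2 is sharp. With several periods and affine prices, generators need at most 16/9 times the optimal profit, and the sharp factor for unconcentrated markets is 4/3. With storage, two periods suffice to raise the factor to about half the number of resources.

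## 1 Introduction

Distributed energy resources (DERs) that sell into one market are coupled through its price. Let $P_i$ be the output of DER $i$, $c_i$ its cost, $X=\sum_{j=1}^NP_j$ the total output and $p(X)$ the price. The profit of DER $i$ is $g_i(P)=p(X)^TP_i-c_i(P_i)$. Cai, Xiao, Wei and Wang [3] proposed that the DERs cooperate to solve
$$\Pi=\max_P\ \sum_{i=1}^N g_i(P).\tag{1}$$
This is an aggregative optimization problem [13] with local costs $f_i=-g_i$ and aggregate $\sigma=X/N$, and an event-triggered algorithm for it is designed in [3]. Participation is taken for granted there. However, the optimum may shut a DER down, and any group of DERs can leave and trade on its own. The question studied here is how much must be paid out so that no group gains by leaving.

The relevant stability notion is the γ-core of Chander and Tulkens [6], in which the remaining agents act individually after a defection. It is nonempty in convex pollution games [6,10]. For single-period oligopolies and related aggregative games, nonemptiness has been obtained under concavity, symmetry or linearity hypotheses [4,12,16,17]. Chander [5] introduced the smaller strong core, which allows several coalitions at once. He proved it nonempty for identical firms and for firms capped at their historical outputs. In power systems, cooperation has been studied for storage units in a repeated game [7] and for price-taking pools [9]. No bound on the subsidy needed in (1) with loads, storage or several periods appears to be known.

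Let $\Gamma$ be the smallest stable budget divided by $\Pi$, a relative form of the cost of stability [2]. The contributions are as follows.

(i) For generators in one period, $\Gamma=1$. Unlike [4,5,12,16,17], this requires no curvature condition on the price, and it covers arbitrary convex costs and simultaneous coalitions. In particular, the strong core is nonempty without the restrictions of [5].

(ii) For the affine price of [3], a stable division is determined by one common accounting price. A modification of the estimator of [3] computes it, together with payments between neighbors that implement it.

(iii) In the other cases a stable division may not exist. The worst-case values of $\Gamma$ are shown in the following table.

| | Generators only | Loads or storage allowed |
|---|---|---|
| One period | $1$ | $2$ (concave revenue) |
| Several periods, affine price | between $3/2$ and $16/9$; exactly $4/3$ in the unconcentrated limit | between $\lfloor N/2\rfloor$ and $(N+1)/2$ |

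Section 2 defines stability, Section 3 contains the results and proofs, Section 4 gives examples, and Section 5 concludes.

*Notations:* $\mathcal I=\{1,\dots,N\}$. For $S\subseteq\mathcal I$ and $y\in\mathbb R^N$, $y_S=\sum_{i\in S}y_i$. Similarly, $g_S=\sum_{i\in S}g_i$ and $X_S=\sum_{i\in S}P_i$. The subdifferential of $c_i$ is $\partial c_i$, and $(s)_+=\max\{s,0\}$. For a positive definite matrix $K$, $\langle x,z\rangle_K=x^TKz$, with norm $\|\cdot\|_K$.

## 2 Problem formulation

Consider $N$ DERs and $m$ periods, so that $P_i\in\mathbb R^m$. Negative entries represent consumption. Constraints are included by letting $c_i$ take the value $+\infty$, and sunk costs are omitted. DER $i$ is a *generator* if $c_i(P_i)<\infty$ implies $P_i\ge0$.

**Assumption 1.** Each $c_i$ is convex and lower semicontinuous with $c_i(0)=0$. The maximum in (1) is attained at some $P^*$, and $\Pi>0$.

Assumption 1 holds throughout, together with one of the following.

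**Assumption 2.** $m=1$, and $p:\mathbb R\to\mathbb R$ is differentiable with $p'<0$.

**Assumption 3.** $p(X)=\alpha-KX$, where $K$ is symmetric and positive definite with nonnegative entries. In this case $p'=-K$.

Given a partition of $\mathcal I$ into blocks, an *equilibrium* is a profile $P$ at which every block $B$ maximizes $g_B$ over its members' outputs. A *defection* of $S\subseteq\mathcal I$ is an equilibrium of a partition in which every DER outside $S$ is a singleton. The members of $S$ may form any number of blocks.

**Definition 1.** A payoff vector $y\in\mathbb R_{\ge0}^N$ is *stable* if $y_S\ge g_S(P)$ for every $S$ and every defection $P$ of $S$. Define
$$\Gamma=\inf\{y_{\mathcal I}/\Pi:\ y\text{ is stable}\}.$$

The optimum $P^*$ is an equilibrium of the one-block partition, so $\Gamma\ge1$. A stable vector with $y_{\mathcal I}=\Pi$ can be implemented by side payments alone. In general, the necessary subsidy is $(\Gamma-1)\Pi$.

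**Lemma 1.** *(a) In every equilibrium, for each block $B$ and $i\in B$,*
$$\lambda_B:=p(X)+p'(X)X_B\in\partial c_i(P_i),\tag{2}$$
$$g_i(P)\ge-P_i^Tp'(X)X_B.\tag{3}$$
*Every union of blocks earns between $0$ and $\Pi$.*

*(b) Under Assumption 3, (2) is also sufficient for an equilibrium. The partition into singletons has a unique equilibrium $P^0$. If the domains of the costs are compact, every partition has an equilibrium.*

**Proof.** Inclusion (2) is the first-order condition of block $B$ in $P_i$. It gives $0=c_i(0)\ge c_i(P_i)-\lambda_B^TP_i$, which is (3). Each block can earn zero by producing nothing, and the total profit is at most $\Pi$.

Under Assumption 3, each block's problem is concave. Moreover, (2) is the optimality condition for maximizing the upper semicontinuous concave function
$$\alpha^TX-\tfrac12\|X\|_K^2-\tfrac12\sum_B\|X_B\|_K^2-\sum_ic_i(P_i),$$
which is strongly concave when all blocks are singletons. ∎

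**Remark 1.** A stable vector with $y_{\mathcal I}=\Pi$ belongs to the γ-core, which tests only defections in which $S$ is one block. It also belongs to the strong core of [5]: taking $S$ to be the union of the non-singleton blocks shows that at least one of them does not gain. All lower bounds below use only one-block defections, so the table also holds for γ-stability.

## 3 Main Results

The payment rule is first described for generators facing the scalar price $p(X)=\alpha-kX$, $k>0$. For $\rho\in\mathbb R$, let
$$G_i(\rho)=\max_z\{\rho z-c_i(z)-\tfrac k2z^2\},$$
let $r_i(\rho)$ be the maximizer, and define
$$u_i(\rho)=\rho\, r_i(\rho)-c_i(r_i(\rho))=G_i(\rho)+\tfrac k2r_i(\rho)^2.\tag{4}$$
By (2), $r_i(\rho)$ and $u_i(\rho)$ are the output and profit of DER $i$ when it optimizes alone and the resulting price is $\rho$. The function $r_i=G_i'$ is nonnegative, nondecreasing and $1/k$-Lipschitz. Hence $u_i$ is nonnegative, nondecreasing and locally Lipschitz. The proposed division is
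$$y_i=u_i(\bar\rho),\qquad\text{where}\quad\sum_{i=1}^Nu_i(\bar\rho)=\Pi.\tag{5}$$
Thus every DER receives what it would earn as a free rider at one common accounting price.

To compute (5), let the DERs communicate over a connected undirected graph with neighbor sets $\mathcal N_i$ and Laplacian $L$. DER $i$ runs
$$\begin{aligned}\dot\eta_i&=\Theta_i(t)-u_i(\eta_i)-\sum_{j\in\mathcal N_i}(\hat\eta_i-\hat\eta_j)-\sum_{j\in\mathcal N_i}(\hat w_i-\hat w_j),\\ \dot w_i&=\sum_{j\in\mathcal N_i}(\hat\eta_i-\hat\eta_j).\end{aligned}\tag{6}$$
Here $\Theta_i$ is any continuous signal converging exponentially to $g_i(P^*)$, so (6) can run while the dispatch is still being computed. Hats denote the last broadcast values. DER $i$ broadcasts at $t=0$ and whenever $\|(\hat\eta_i-\eta_i,\hat w_i-w_i)\|$ reaches $\beta_{i1}e^{-\beta_{i2}t}$, where $\beta_{i1},\beta_{i2}>0$. Its side payment to neighbor $j$ is $\hat w_i-\hat w_j$, so the payments balance at all times.

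**Remark 2.** System (6) is the estimator of [3] with the leakage $\eta_i$ replaced by $u_i(\eta_i)$ and no time-scale parameter. Such proportional-integral dynamics and thresholds are standard [11,15]. Choosing a common benchmark that exhausts the surplus, as in (5), follows the idea of egalitarian equivalence [14].

The stability analysis rests on two lemmas. The first contains no convexity.

**Lemma 2.** *Let $M\ge0$. Consider a family of triples $(S,X,v)$ with $S\subseteq\mathcal I$, $X\in\mathbb R$, $v\in\mathbb R^N_{\ge0}$ and $v_{\mathcal I}\le M$. Suppose that any two members $(S,X,v)$ and $(S',X',v')$ satisfy*
$$X'\le X,\quad i\in S\setminus S'\quad\Longrightarrow\quad v_i\le v_i'.\tag{7}$$
*Then there is $y\ge0$ with $y_{\mathcal I}=M$ and $y_S\ge v_S$ for every member.*

**Proof.** Each requirement defines a closed subset of a compact simplex, so it suffices to treat finitely many triples $(S^e,X^e,v^e)$, $e=1,\dots,E$. Order them so that $X^1\ge\dots\ge X^E$. For $0\le l\le E$, put
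$$y_i^l=\max\big(\{0\}\cup\{v_i^e:\ e\le l,\ i\in S^e\}\big).$$
Then $0=y^0\le y^1\le\dots\le y^E$. If $y^E_{\mathcal I}\le M$, any $y\ge y^E$ with total $M$ works.

Otherwise, some segment $[y^{l-1},y^l]$ contains a vector $y$ with total $M$. For $e<l$, $y_i\ge v_i^e$ on $S^e$. For $e\ge l$ and $j\notin S^e$, (7) gives $y_j\le y_j^l\le v_j^e$. Therefore
$$v^e_{S^e}\le M-v^e_{\mathcal I\setminus S^e}\le M-y_{\mathcal I\setminus S^e}=y_{S^e}.\qquad∎$$

The second lemma uses an exchange argument from monotone comparative statics [1].

**Lemma 3.** *Let Assumption 2 hold. Let $P$ be an equilibrium with total $X$, let $i$ belong to block $B$, and let $0\le z\le\min\{P_i,X_B\}$. Let $z'$ be a best response of DER $i$, acting alone, to some total output of the others, with resulting total $X'\le X$. Then*
$$p(X')z'-c_i(z')\ge p(X)z-c_i(z).$$

**Proof.** Put $t=X-X'\ge0$. It is first shown that $z\le z'+t$. Suppose not, so that $P_i>z'+t$ and $X_B>z'+t$.

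If $t=0$, the two first-order conditions and the monotonicity of $\partial c_i$ give $p'(X)(X_B-z')(P_i-z')\ge0$, which is false.

If $t>0$, the block does not gain by lowering $P_i$ by $t$, and the lone DER does not gain by raising $z'$ by $t$:
$$\begin{aligned}p(X)X_B-c_i(P_i)&\ge p(X')(X_B-t)-c_i(P_i-t),\\ p(X')z'-c_i(z')&\ge p(X)(z'+t)-c_i(z'+t).\end{aligned}$$
Adding these inequalities and using convexity yields
$$\big(p(X)-p(X')\big)(X_B-z'-t)\ge c_i(P_i)-c_i(P_i-t)-c_i(z'+t)+c_i(z')\ge0.$$
The left side is negative, a contradiction.

Hence the lone DER could switch to $z\ge0$ and obtain the total $X'-z'+z\le X$, and so a price of at least $p(X)$. The optimality of $z'$ gives the result. ∎

**Theorem 1.** *Under Assumption 2, if all DERs are generators, there is a stable vector with total $\Pi$. Hence $\Gamma=1$. If $p(X)=\alpha-kX$, then (5) has a unique solution $\bar\rho$ and defines such a vector.*

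**Proof.** 1) *General price:* Apply Lemma 2 to all defections, with $v_i=g_i(P)$ and $M=\Pi$. By (3), $v\ge0$. A DER $i\in S\setminus S'$ acts alone in the second defection, so Lemma 3 with $z=P_i$ and $z'=P_i'$ gives (7).

2) *Affine price:* Lemma 3 with $X'=X$ and $z'=r_i(p(X))$ shows that every equilibrium satisfies
$$g_i(P)\le u_i(p(X)),\quad\text{with equality if $i$ is a singleton}.\tag{8}$$
Thus $\sum_iu_i$ is at least $\Pi$ at the price of $P^*$ and at most $\Pi$ at the price of $P^0$. By continuity, $\bar\rho$ exists. Since $\Pi>0$, some $r_i(\bar\rho)$ is positive. The nondecreasing function $\sum_iu_i$ is therefore strictly increasing near $\bar\rho$, which gives uniqueness.

Consider a defection of $S$. If $p(X)\le\bar\rho$, then (8) gives $g_S(P)\le y_S$. If $p(X)\ge\bar\rho$, every outsider $j$ earns at least $y_j$, so $g_S(P)\le\Pi-y_{\mathcal I\setminus S}=y_S$. ∎

**Remark 3.** The first assertion extends beyond price-based costs. Let the $P_i$ be scalars in compact intervals, and let each $f_i(P_i,\sigma)$ be continuously differentiable and nondecreasing in $\sigma$. Suppose that $F_i=\partial f_i/\partial P_i+(1/N)\partial f_i/\partial\sigma$ is strictly increasing in $P_i$. Add constants so that $g_i=-f_i>0$. Only the claim $P_i\le z'+t$ in Lemma 3 needs a new proof. Lowering $P_i$ does not hurt the rest of the block, so it cannot benefit DER $i$. If $P_i>z'+t$, it follows that
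$$\int_0^tF_i\Big(P_i-t+s,\frac{X'+s}N\Big)ds\le0\le\int_0^tF_i\Big(z'+s,\frac{X'+s}N\Big)ds,$$
with the same inequalities for the integrands when $t=0$. This contradicts strict monotonicity.

**Theorem 2.** *In the affine case of Theorem 1, for all initial states and all $\beta_{i1},\beta_{i2}>0$, system (6) has no Zeno behavior, and*
$$\eta_i(t)\to\bar\rho,\qquad g_i(P^*)-\sum_{j\in\mathcal N_i}\big(\hat w_i(t)-\hat w_j(t)\big)\to y_i$$
*exponentially.*

**Proof.** 1) *Error system:* The numbers $g_i(P^*)-y_i$ sum to zero. Choose $\bar w$ with $(L\bar w)_i=g_i(P^*)-y_i$ and $1_N^T\bar w=1_N^Tw(0)$. Put $\tilde\eta=\eta-\bar\rho1_N$ and $\tilde w=w-\bar w$. Then $1_N^T\tilde w\equiv0$ and
$$\dot{\tilde\eta}=-(D(t)+L)\tilde\eta-L\tilde w+e_1,\qquad\dot{\tilde w}=L\tilde\eta+e_2.$$
The triggering rule and the convergence of $\Theta_i$ give $\|(e_1,e_2)\|\le C_0e^{-\beta t}$ for some $C_0,\beta>0$. The matrix $D(t)\ge0$ is diagonal. Its $i$-th entry is the difference quotient of $u_i$ between $\bar\rho$ and $\eta_i$, taken to be $r_i(\bar\rho)$ when they coincide.

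2) *Boundedness and Zeno behavior:* The norm of $(\tilde\eta,\tilde w)$ grows at rate at most $\|(e_1,e_2)\|$, which is integrable. Hence the states, their derivatives and $D(t)$ are bounded. On any finite time interval the thresholds are bounded away from zero, and so are each agent's inter-event times. The solution therefore exists for all $t\ge0$.

3) *Convergence:* Choose $i$ with $r_i(\bar\rho)>0$. By (4), $D_{ii}\ge\int_0^1r_i(\bar\rho+s\tilde\eta_i)\,ds$. This is a positive continuous function of $\tilde\eta_i$, so it has a positive lower bound along the trajectory. By connectivity, $D(t)+L\succeq\nu I$ for some $\nu>0$.

Let $W=\frac12\|\tilde\eta\|^2+\frac12\|\tilde w\|^2+\varepsilon\tilde\eta^T\tilde w$. Apart from the terms containing $e_1$ and $e_2$, its derivative is at most
$$-(\nu-\varepsilon C_1)\|\tilde\eta\|^2+\varepsilon C_1\|\tilde\eta\|\|\tilde w\|-\varepsilon\lambda_2(L)\|\tilde w\|^2,$$
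where $C_1$ is a constant and $\lambda_2(L)>0$ is the algebraic connectivity. For small $\varepsilon>0$, $W$ is positive definite and this form is negative definite. Thus $\dot W\le-C_2W+C_3e^{-2\beta t}$ with $C_2>0$. The states converge exponentially, and so do the broadcast values. ∎

Next, outputs of either sign are allowed. A defection can now profit by moving the price in either direction.

**Theorem 3.** *Under Assumption 2, if the revenue $Xp(X)$ is concave, then $\Gamma\le2$. The constant $2$ cannot be reduced.*

**Proof.** 1) *Decomposition of $\Pi$:* Let $q=p(X^*)+p'(X^*)X^*$, where $X^*$ is the optimal total. Define $\psi_0(z)=(p(z)-q)z$ and $\psi_i(z)=qz-c_i(z)$ for $i\in\mathcal I$. For $i=0,\dots,N$, let $\pi_i$, $\pi_i^+$ and $\pi_i^-$ be the suprema of $\psi_i$ over $\mathbb R$, $z\ge0$ and $z\le0$, respectively.

Each $\psi_i$ is concave and vanishes at zero, so at most one of $\pi_i^\pm$ is positive and $\pi_i=\pi_i^++\pi_i^-$. The function $\psi_0$ is maximized at $X^*$, and by (2) each other $\psi_i$ is maximized at $P_i^*$. Therefore $\Pi=\pi_0+\pi_{\mathcal I}$.

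2) *Defections with price $\rho=p(X)>q$:* In every block choose $z_i\in[0,(P_i)_+]$ with $z_B=(X_B)_+$, and define
$$v_i=\int_0^{z_i}\big(\rho-\max\{c_i'(s),q\}\big)\,ds.$$
If $z_i>0$, then $X_B>0$ and $c_i'\le\lambda_B<\rho$ almost everywhere on $(0,P_i)$. So the integrand is nonnegative and $v\ge0$. For such $i$,
$$\psi_i(P_i)=\int_0^{P_i}(q-c_i')_+-\int_0^{P_i}(c_i'-q)_+\le\pi_i-\int_0^{z_i}(c_i'-q)_+ .$$
Hence $\psi_i(P_i)+(\rho-q)z_i\le\pi_i+v_i$, which also holds when $z_i=0$. Summing over the blocks of $S$ and using $X_B\le z_B$ gives
$$g_S(P)\le\pi_S+v_S.\tag{9}$$

3) *The total of $v$:* If $X_B<0$, then $\lambda_B>\rho$. For $i\in B$ with $P_i<0$, (2) gives $-c_i(P_i)\ge\rho|P_i|$, so $(\rho-q)|P_i|\le\psi_i(P_i)\le\pi_i^-$. Consequently,
$$v_{\mathcal I}\le(\rho-q)\sum_B(X_B)_+=\psi_0(X)+(\rho-q)\sum_{B:X_B<0}|X_B|\le\pi_0^++\pi^-_{\mathcal I}.$$

4) *Verification of (7):* Take two such defections with $X'\le X$, so that $\rho'\ge\rho$, and let $i\in S\setminus S'$. If $z_i\le z_i'$, comparison of the integrals gives $v_i\le v_i'$.

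If $z_i>z_i'=(P_i')_+$, then $P_i>P_i'$ and $X_B>0$ for the block $B$ containing $i$ in the first defection. Monotonicity of $\partial c_i$ gives
$$\rho'+p'(X')P_i'\le\lambda_B<\rho\le\rho'.$$
Thus $P_i'>0$ and $z_i'=P_i'$. By Lemma 3,
$$v_i'-v_i=\rho'z_i'-\rho z_i+\int_{z_i'}^{z_i}\max\{c_i',q\}\ge\big(\rho'z_i'-c_i(z_i')\big)-\big(\rho z_i-c_i(z_i)\big)\ge0.$$

5) *The stable vector:* By Lemma 2 and (9), there is $y^+\ge0$ with total $\pi_0^++\pi_{\mathcal I}^-$ such that $g_S(P)\le\pi_S+y_S^+$ for all defections with price above $q$.

Replacing $P$, $p(X)$ and $c_i(z)$ by $-P$, $-p(-X)$ and $c_i(-z)$ gives a vector $y^-\ge0$ with total $\pi_0^-+\pi^+_{\mathcal I}$ for the prices below $q$. At price $q$, $g_S(P)\le\pi_S$. Hence $y_i=\pi_i+y_i^++y_i^-$ is stable, and its total is $2\Pi-\pi_0\le2\Pi$.

6) *Sharpness:* Let $\varepsilon=1/n$ and $p(X)=1-X/(\varepsilon+|X|)$. Then $p'<0$, and the revenue has second derivative $-2\varepsilon^2/(\varepsilon+|X|)^3<0$. Take $n$ generators with zero cost on $[0,\varepsilon]$ and $n$ loads with $c_i(P_i)=2P_i$ on $[-\varepsilon,0]$. Every DER has
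$$g_i=|P_i|-\frac{P_iX}{\varepsilon+|X|}.$$
The two groups are therefore symmetric, and $\Pi=2$.

With $s=\varepsilon/(\varepsilon+|X|)\le1$, a lone generator's marginal profit is at least $s-s^2\ge0$. So full capacity is always a best response of a lone DER. If the generators form a block, they can withhold $\sqrt\varepsilon$ and earn at least $(1-\sqrt\varepsilon)(2-\sqrt\varepsilon)\ge2-3\sqrt\varepsilon$. The same holds for the loads. The groups are disjoint, so $\Gamma\ge2-3/\sqrt n$. ∎

With several periods, prices are not totally ordered, and even generators may have no stable division (see Section 4). Nevertheless, $\Gamma$ is bounded independently of $N$ and $m$.

For generators under Assumption 3, let $X^0$ be the total output at $P^0$. It is nonzero, since otherwise $P^0=0$ would satisfy (2) for the one-block partition, giving $\Pi=0$. Define the concentration index
$$h=\sum_i\|P_i^0\|_K^2\Big/\|X^0\|_K^2,$$
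which is the Herfindahl index when $m=1$.

**Theorem 4.** *Under Assumption 3, if all DERs are generators, then*
$$\Gamma\le\min\Big\{\frac{16}9,\ \frac43+\frac73\sqrt h\Big\}.$$
*There is a sequence of instances with $h\to0$ and $\Gamma\to4/3$, and another with $\liminf\Gamma\ge3/2$.*

**Proof.** The subscript $K$ is omitted. Step 1 completes a square as in the price-of-anarchy analysis of [8].

1) *Gain from a defection:* Let $P$ be a defection of $S$, and put $\Delta_i=P_i-P_i^0$ and $\Delta=X-X^0$. For $j\notin S$, (2) and the monotonicity of $\partial c_j$ give $\langle\Delta+\Delta_j,\Delta_j\rangle\le0$. In particular, $\langle\Delta,\Delta_j\rangle\le0$. Since $X_S=X_S^0+\Delta-\sum_{j\notin S}\Delta_j$,
$$-\langle\Delta,X_S\rangle\le-\langle\Delta,X_S^0\rangle-\|\Delta\|^2\le\tfrac14\|X_S^0\|^2\le\tfrac14\langle X_S^0,X^0\rangle.\tag{10}$$
The last inequality uses the nonnegativity of $K$ and of the outputs.

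For $i\in S$, the subgradient (2) at $P^0$ gives
$$g_i(P)\le g_i(P^0)-\langle\Delta,P_i\rangle+\langle P_i^0,P_i\rangle-\|P_i^0\|^2.\tag{11}$$
By (3), $\|P_i\|^2\le g_i(P)$. Hence, for $0<\theta\le1/4$,
$$\langle P_i^0,P_i\rangle\le\theta g_i(P)+\frac1{4\theta}\|P_i^0\|^2.$$
Summing (11) over $S$ and using (10) shows that the following vector is stable:
$$y_i=\frac1{1-\theta}\Big[g_i(P^0)+\frac14\langle P_i^0,X^0\rangle+\Big(\frac1{4\theta}-1\Big)\|P_i^0\|^2\Big].$$

2) *Its total:* Put $\Pi^0=g_{\mathcal I}(P^0)\ge0$ and $Z=\|X^0\|^2$. For $s\in[0,1]$, $c_i(sP_i^0)\le sc_i(P_i^0)$, so the profile $sP^0$ gives $\Pi\ge s\Pi^0+s(1-s)Z$. Taking $s=3/4$ and $s=1/2$ yields $\Pi^0+Z/4\le4\Pi/3$ and $Z\le4\Pi$. Therefore
$$\Gamma\le\frac{4/3+(1/\theta-4)h}{1-\theta}.$$
The choice $\theta=1/4$ gives $16/9$. If $h\le1/16$, the choice $\theta=\sqrt h$ gives at most $\frac43+\frac73\sqrt h$. If $h>1/16$, the latter number exceeds $16/9$.

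3) *Lower bounds:* Take periods $0,1,\dots,n$, with $n$ a multiple of $3$. For $A\in\{3/2,4/3\}$, let
$$p_t=A-X_t\quad(t\ge1),\qquad p_0=\alpha_0-X_0/\sqrt n,\qquad\alpha_0=A-1-1/n\ge0,$$
where the subscripts denote periods. All feasible outputs are free of cost, so $\Pi\le nA^2/4+O(\sqrt n)$.

There are $n$ groups of generators. A *small* generator of group $t$ may divide at most $1/n$ units between periods $t$ and $0$. If $X_t=1$ and it produces $1/n$ in period $t$, its marginal revenue there is $\alpha_0\ge\max\{p_0,0\}$. By Lemma 1(b), this is a best response whatever the other groups do.

First let $A=3/2$, with $n$ small generators in each group. At $P^0$ all produce fully in their own periods, so $h=1/n$. If one group forms a block, the others can keep these outputs. By dividing its unit equally between the two periods, the block earns $3/4-o(1)$. The groups are disjoint, so $\Gamma\ge(3/4)/(9/16)-o(1)=4/3-o(1)$.

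Next let $A=4/3$. Give group $t$ a total of $2n/3$ small generators and one large generator, which has capacity $1$ in period $t$ only. At $P^0$ the large generator produces $1/3$, so again $X_t=1$. As a block, the group can move its small generators to period $0$ and let the large one produce $2/3$. It then earns $4/9+2/9-o(1)$, so $\Gamma\ge3/2-o(1)$. ∎

Finally, storage combines both signs with several periods. In this case the trivial upper bound is essentially attained.

**Theorem 5.** *Under Assumption 3, $\Gamma\le(N+1)/2$. For every $N\ge2$, the supremum of $\Gamma$ over instances with $m=2$ is at least $\lfloor N/2\rfloor$.*

**Proof.** Let $y_i=(\Pi+g_i(P^0))/2$. The only defection of a singleton is $P^0$, and $g_i(P^0)\le y_i$. If $|S|\ge2$, then $g_S(P)\le\Pi\le y_S$. So $y$ is stable, and $y_{\mathcal I}\le(N+1)\Pi/2$.

For the lower bound, put $n=\lfloor N/2\rfloor$ and take the prices $p_1=-\mu X_1$ and $p_2=2-X_2$, with $\mu>0$. Take $n$ generators with outputs $(\xi,0)$ and $n$ lossless storage units with outputs $(-\zeta,\zeta)$, where $\xi,\zeta\in[0,1]$. All costs are zero, and any remaining DER is inactive. Total revenue is at most $1$, and one generator with one storage unit attains it, so $\Pi=1$.

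Let such a pair form a block. An equilibrium exists by Lemma 1(b). By (3), every outside storage unit satisfies $\mu\zeta_j^2\le g_j\le1$. The pair can choose $\xi=\zeta=1$, which cancels its trade in period $1$ and earns at least $1-n/\sqrt\mu$. There are $n$ disjoint pairs, so $\Gamma\ge n(1-n/\sqrt\mu)$. Let $\mu\to\infty$. ∎

## 4 Case studies

First consider the four DERs of [3], with $p=200-0.1X$ and $c_i=a_iP_i^2+b_iP_i$ on $P_i\ge0$, where $a=(1,0.5,0.8,0.7)$ and $b=(12,10,11,11)$. The optimum is recomputed from $2a_iP_i+b_i=200-0.2X$, a condition that the dispatch printed in [3] does not satisfy. Formula (4) becomes
$$u_i(\rho)=\frac{a_i+0.1}{(2a_i+0.1)^2}\,(\rho-b_i)_+^2 .$$
The optimal profit is $\Pi\approx32405.2$, the market price is about $165.74$, and the accounting price is $\bar\rho\approx162.30$.

| DER | $P_i^*$ | $g_i(P^*)$ | Stable payoff $y_i$ | Net payment received |
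|---|---|---|---|---|
| 1 | 59.74 | 5615.7 | 5634.8 | +19.1 |
| 2 | 121.48 | 11540.9 | 11502.0 | −38.9 |
| 3 | 75.30 | 7116.0 | 7129.0 | +13.0 |
| 4 | 86.06 | 8132.6 | 8139.4 | +6.8 |

Second, the same quadratic model with unrestricted outputs can have no stable division. Take six DERs with $a_i=1$, three with $b_i=77$ and three with $b_i=323$. At the optimum their outputs are $\pm61.5$, and each earns $3782.25$. If the first three form a block, (2) holds with outputs $54$ for the members and $-58$ for the others, at price $201.2$. Each member then earns $3790.8$. By symmetry, the other three can do equally well as a block, so $\Gamma>1$.

Third, Theorem 1 fails with two periods. Let $p_t=24-X_t$ for $t=1,2$, and take four generators, each producing at most $6$ units in total. DERs 1 and 2 have unit costs $(0,8)$ in the two periods, and DERs 3 and 4 have unit costs $(8,0)$. Then $\Pi=288$. Let the block $\{1,2\}$ produce $(11,1)$ and each outsider produce $(0,6)$. The marginal profits in the two periods are $(2,2)$ for the block and $(5,5)$ for an outsider, and all capacities bind. This is therefore an equilibrium, in which the block earns $146$. The same holds for $\{3,4\}$, so $\Gamma\ge292/288>1$.

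## 5 Conclusion

The cooperative dispatch of price-anticipating generators in one period can always be sustained by side payments. For an affine price, these payments are obtained from the integral states of an event-triggered estimator. Convexity of the global cost is not enough in general: loads can double the necessary budget, and storage can multiply it by about $N/2$. For generators over several periods, the sharp factor is $4/3$ in the unconcentrated limit. The exact constant for concentrated markets, which lies in $[3/2,16/9]$, has not been determined, and nonlinear prices over several periods remain open.
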